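\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ms}[1]{\|#1\|_{\Omega}}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{proposition}[thrm]{Proposition}
\newtheorem{corollary}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thrm]{Definition}
\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{rem}[thrm]{Remark}
\numberwithin{equation}{section}

\title{Optimal boundary stabilization rate of stochastic port-Hamiltonian systems with analytic coefficients and proportional speeds}
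\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First order port-Hamiltonian systems on an interval, with multiplicative noise that is white in time, are considered. Their principal part is assumed to be smoothly diagonalizable, with wave speeds that do not cross. It is shown that no boundary controller achieves a better mean-square exponential rate than the principal eigenvalue $\kappa$ of an explicit deterministic kinetic equation. If the coefficients are analytic, the speeds have constant ratios and all incoming waves are controlled, then $\kappa$ is the optimal rate, and every rate above $\kappa$ is obtained by a sampled state feedback. Such a system is therefore stabilizable if and only if $\kappa<0$. For speeds with constant ratios, the same holds for generic continuous lower order coefficients. Counterexamples show that neither analyticity nor the condition on the speeds can be dropped. The exact noise threshold is computed for an analytic nonuniform string actuated at both ends.
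\end{abstract}

\section*{Introduction}

Linear port-Hamiltonian systems on an interval \cite{vdSM,LGZM,JZ} describe strings, beams and transmission lines that exchange energy through their ends. Their deterministic control theory is well developed. When the principal part is smoothly diagonalizable, well-posedness follows from semigroup generation \cite{ZLMV}. When all incoming waves can be assigned, a one-dimensional hyperbolic system can be brought to rest in finite time, however strong its internal couplings are \cite{Russell,ADM}.

Lamoline and Winkin \cite{LW} introduced stochastic port-Hamiltonian systems (SPHSs) on infinite-dimensional spaces and proved their well-posedness for additive noise; see also \cite{Lu15}. Feedback design is their stated motivation, and they name multiplicative noise as a next step. The Dirac structure of the multiplicative model was then described in \cite{LH}, as a basis for stabilization methods. Multiplicative noise represents fluctuating parameters. It can feed energy into every frequency, at places that the actuators reach only after a delay. The basic question behind this programme is therefore which SPHSs can be stabilized from the boundary, and how fast.

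Already in finite dimensions, state-dependent noise may destroy stabilizability \cite{WW}, and the best rate is approached through nonlinear matrix problems \cite{JNW}. For hyperbolic systems with random or Markov-jumping parameters, sufficient conditions are obtained by Lyapunov methods in \cite{GBHI,APK,ZAY}. For It\^o noise, the exact controllability results \cite{LZ,LLWY,LuWangLift} use an additional control in the diffusion term, acting on the whole domain. To our knowledge, neither the optimal rate nor an explicit necessary and sufficient condition for stabilizability is available when only the boundary is actuated.

We associate with an SPHS a deterministic kinetic equation. Its growth bound $\kappa$ is the largest real zero of a determinant, computed from a linear ordinary differential equation. Let $\omega^*$ be the infimum of the numbers $\omega$ such that boundary control can make the expected energy $O(e^{\omega t})$ from every initial state. Throughout, the principal part is $C^1$-diagonalizable and its speeds do not cross. Our first contribution is the inequality $\omega^*\ge\kappa$, which holds for all boundary conditions and all adapted controllers (Theorem \ref{lower}). The second and main contribution is the equality
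\[
\omega^*=\kappa
\]
for analytic coefficients and speeds with constant ratios, when all incoming waves are controlled (Theorem \ref{main}). This includes all systems with constant coefficients. No smallness is required of the noise or of the couplings. For such speeds the equality also holds for generic continuous lower order coefficients (Theorem \ref{generic}). It can fail for $C^\infty$ coefficients, and for analytic speeds with nonconstant ratios (Proposition \ref{counter}).

Several ideas are borrowed. Kinetic equations for the energy of waves in random media are classical \cite{RPK}. The decoupling of different speeds at high frequency is a form of compensated compactness \cite{Tartar}, and its deterministic semigroup version is in \cite{NRL}. The treatment of low frequencies follows the compactness--uniqueness scheme \cite{BLR}. That scheme normally produces a finite-dimensional space of obstructions and then differentiates in time. Neither step is available for adapted processes. We replace them by a translation in space, in the manner of the parameter trick of parabolic regularity theory \cite{Angenent}. Spatial analyticity of the noise has recently been used in \cite{LuWangAn} for the null controllability of a stochastic parabolic equation by one drift control.

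Section \ref{sec1} describes the systems and their trajectories. Section \ref{sec2} derives the kinetic equation. Section \ref{sec3} contains the results on stabilizability, and Section \ref{sec4} applies them to a vibrating string. Standard tools are recalled in Appendix \ref{appA}, and the feedback is constructed in Appendix \ref{appB}.

\section{Stochastic port-Hamiltonian system with multiplicative noise}\label{sec1}

Let $w=(w_r)$ be a finite or countable family of independent real standard Wiener processes on $(\Omega,\mathcal F,\mathbb P)$, and let $(\mathcal F_t)_{t\ge0}$ be the completed filtration that they generate. Put
\[
I=(a,b),\qquad \X=L^2(I;\mathbb C^n),\qquad \X_t=L^2(\Omega,\mathcal F_t;\X),\qquad \ms{\xi}^2=\E\|\xi\|^2 .
\]
Thus $\X_0=\X$. Real systems are covered by taking real parts. The letter $C$ denotes constants that may change from line to line.

\begin{definition}
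A first order SPHS with multiplicative noise is given by the It\^o equation
\begin{equation}\label{sphs}
d\varepsilon=\big[P_1\partial_\zeta(\Hh\varepsilon)+P_0\Hh\varepsilon\big]dt+\sum_rG_r\Hh\varepsilon\,dw_r,\qquad \zeta\in I .
\end{equation}
Here $P_1$ is a constant invertible self-adjoint matrix, the functions $\Hh,P_0,G_r$ belong to $L^\infty(I;\mathbb C^{n\times n})$, the matrix $\Hh$ is self-adjoint and uniformly positive, and $\sum_r\|G_r\|_\infty^2<\infty$. The energy is $\frac12\ip{\Hh\varepsilon}{\varepsilon}$.
\end{definition}

No symmetry is imposed on $P_0$, so dissipation, amplification and Stratonovich corrections are included. The next assumption is in force in the whole paper. It is the diagonalizability hypothesis of \cite{ZLMV,LW}, with crossings excluded.

\begin{assumption}\label{diag}
One has $P_1\Hh=-S^{-1}\Lambda S$, where $S$ and $\Lambda$ are $C^1$ on $[a,b]$ and $\Lambda=\sum_{i=1}^l\lambda_i\Pi_i$. The $\Pi_i$ are constant coordinate projections whose sum is the identity. The speeds $\lambda_1(\zeta),\dots,\lambda_l(\zeta)$ are distinct for each $\zeta\in[a,b]$.
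\end{assumption}

The speeds are real and nonzero, and they may be multiple. In the variable $x=S\varepsilon$, equation \eqref{sphs} becomes
\begin{equation}\label{sys}
dx=(-\Lambda\partial_\zeta x+Mx)\,dt+\sum_rN_rx\,dw_r,
\end{equation}
with $M=S'S^{-1}\Lambda-\Lambda'+SP_0\Hh S^{-1}$ and $N_r=SG_r\Hh S^{-1}$. The energy is equivalent to $\|x\|^2$. Conversely, every system \eqref{sys} is an SPHS with $P_1=-\operatorname{sign}\Lambda$ and $\Hh=|\Lambda|$. We write $x_i=\Pi_ix$.

\begin{definition}\label{traj}
A \emph{trajectory} on $[t_0,t_1]$ or $[t_0,\infty)$ is an adapted, mean-square continuous, $\X$-valued process $x$ such that, for all $\phi\in C_c^1(I;\mathbb C^n)$ and all $t$, almost surely,
\[
\ip{x(t)}{\phi}=\ip{x(t_0)}{\phi}+\int_{t_0}^t\ip{x(s)}{(\Lambda\phi)'+M^*\phi}\,ds+\sum_r\int_{t_0}^t\ip{N_rx(s)}{\phi}\,dw_r(s).
\]
\end{definition}

This definition contains no boundary condition. Trajectories can be restricted to subintervals of $I$, and they are closed under locally uniform mean-square convergence.

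The \emph{inflow end} of $x_i$ is $a$ if $\lambda_i>0$ and $b$ if $\lambda_i<0$. Let $\theta_i(\zeta)\ge0$ be the travel time from that end to $\zeta$, so that $\theta_i'=1/\lambda_i$. The free transport semigroup $T(t)$ and the input map $\Psi(t)$ are defined by
\[
\big(T(t)f+\Psi(t)u\big)_i(\zeta)=
\begin{cases}
f_i\big(\theta_i^{-1}(\theta_i(\zeta)-t)\big),&t<\theta_i(\zeta),\\
u_i(t-\theta_i(\zeta)),&t>\theta_i(\zeta).
\end{cases}
\]
An \emph{input} on $[0,\tau]$ is an adapted process $u\in L^2((0,\tau)\times\Omega;\mathbb C^n)$. It prescribes each $x_i$ at its inflow end.

\begin{proposition}\label{wp}
For every $x_0\in\X$ and every input $u$ on $[0,\tau]$, the equation
\begin{equation}\label{mild}
x(t)=T(t)x_0+\Psi(t)u+\int_0^tT(t-s)Mx(s)\,ds+\sum_r\int_0^tT(t-s)N_rx(s)\,dw_r(s)
\end{equation}
has a unique adapted mean-square continuous solution. This solution is a trajectory, and $\sup_t\ms{x(t)}\le C(\|x_0\|+\|u\|)$. Conversely, every trajectory on $[0,\tau]$ satisfies \eqref{mild} for a unique input, and $\|u\|\le C\sup_t\ms{x(t)}$.
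\end{proposition}

\begin{proof}
Let $\Gamma x$ denote the sum of the integral terms in \eqref{mild}. It\^o's isometry gives $\ms{\Gamma x(t)}^2\le C\int_0^t\ms{x(s)}^2ds$. Hence $\|\Gamma^m\|^2\le(C\tau)^m/m!$ for the norm $\sup_t\ms{x(t)}$, and the unique solution is
\begin{equation}\label{series}
x=\sum_{m\ge0}\Gamma^m\big(T(\cdot)x_0+\Psi(\cdot)u\big).
\end{equation}
It is a trajectory by (A1) of Appendix \ref{appA}, since $\Psi(\cdot)u$ solves the free transport equation.

Conversely, let $x$ be a trajectory and put $v=x-T(\cdot)x(0)-\Gamma x$. By (A1), $v$ solves $\partial_tv+\Lambda\partial_\zeta v=0$ weakly, with $v(0)=0$. As an $L^2(\Omega)$-valued function, $v_i$ is therefore constant along its characteristics. This means that $v(t)=\Psi(t)u$ for a unique $u$. Let $\tau_0>0$ be the shortest time needed to cross $I$. The restriction of $u$ to $(t-\tau_0,t)\cap(0,\tau)$ is recovered from $v(t)$ by a change of variable. This gives the bound on $u$ and, since the filtration is right-continuous, its adaptedness.
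\end{proof}

The same statement holds from any initial time $s$, with data in $\X_s$. The process $w(s+\cdot)-w(s)$ is a copy of $w$ independent of $\mathcal F_s$. Mean-square estimates for deterministic data at time $0$ thus carry over to $\mathcal F_s$-measurable data at time $s$, first for simple data and then by density. We call this the \emph{Markov property}.

\begin{definition}\label{rate}
The \emph{optimal rate} $\omega^*\in[-\infty,\infty)$ is the infimum of the numbers $\omega$ such that every $x_0\in\X$ is the initial value of a trajectory with
\[
\sup_{t\ge0}e^{-\omega t}\E\|x(t)\|^2<\infty .
\]
The system is \emph{stabilizable} if $\omega^*<0$.
\end{definition}

\begin{rem}
By Proposition \ref{wp}, $\omega^*$ is the optimal rate when all incoming waves are controlled. Any other boundary condition, such as those of \cite{LW}, and any linear or nonlinear controller only select some of the trajectories, provided that the closed loop has adapted mean-square continuous solutions. A lower bound on $\omega^*$ therefore applies to all of them.
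\end{rem}

\section{High-frequency transport of the expected energy}\label{sec2}

For an $n\times n$ matrix $R$, put
\[
\D R=\sum_i\Pi_iR\Pi_i,\qquad \Cc(\zeta)R=\D\Big(MR+RM^*+\sum_rN_rRN_r^*\Big).
\]
Let $\mathbb B$ be the range of $\D$, that is, the space of block diagonal matrices, with the trace norm.

\begin{definition}
The \emph{kinetic operator} on $L^1(I;\mathbb B)$ is
\[
\K R=-\Lambda R'+\Cc R .
\]
Its domain consists of the functions $R\in W^{1,1}(I;\mathbb B)$ each of whose blocks $R_i$ vanishes at its inflow end. The \emph{kinetic rate} $\kappa\in[-\infty,\infty)$ is the growth bound of $e^{t\K}$.
\end{definition}

The operator $\K$ generates a $C_0$-semigroup, since it is a bounded perturbation of free transport. The free transport semigroup on $L^1(I;\mathbb B)$ is again denoted by $T(t)$. For simple speeds, the equation $\partial_tR=\K R$ reads
\begin{equation}\label{kin}
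\partial_tR_i+\lambda_i\partial_\zeta R_i=2\operatorname{Re}(M_{ii})R_i+\sum_j\Big(\sum_r|(N_r)_{ij}|^2\Big)R_j .
\end{equation}
The noise scatters energy between the waves, whereas the off-diagonal part of $M$ does not appear.

We shall use the following decomposition. Every $R\in L^1(I;\mathbb B)$ is a combination, with coefficients $\pm1,\pm\mathrm i$, of four nonnegative elements of norm at most $\|R\|$. If $R\ge0$ and $f_1,\dots,f_n$ are the columns of $R^{1/2}$, then
\begin{equation}\label{decomp}
R=\sum_p\D(f_pf_p^*),\qquad \|R\|=\int_I\Tr R\,d\zeta=\sum_p\|f_p\|^2 .
\end{equation}

In the next three statements $t>0$ is fixed. The $x^k$ are trajectories with zero input such that $x^k(0)\to0$ weakly in $\X$. The $y^k$ are arbitrary trajectories with $\sup_k\sup_{s\le t}\ms{y^k(s)}<\infty$.

\begin{lemma}\label{weak}
For every compact operator $K$ on $\X$ and every $s\le t$, one has $\ms{Kx^k(s)}\to0$.
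\end{lemma}

\begin{proof}
The sequence $T(\cdot)x^k(0)$ has this property. If a bounded sequence of processes $v^k$ has it, then so does $\Gamma v^k$. Indeed,
\[
\ms{K\Gamma v^k(s)}^2\le2\int_0^s\Big(s\ms{KT(s-s')Mv^k(s')}^2+\sum_r\ms{KT(s-s')N_rv^k(s')}^2\Big)ds',
\]
which tends to zero by dominated convergence. Finally, the series \eqref{series} converges uniformly in $k$.
\end{proof}

\begin{lemma}\label{cross}
Let $i\ne j$, and let $\Phi\in L^\infty((0,t)\times I;\mathbb C^{n\times n})$ satisfy $\Phi=\Pi_j\Phi\Pi_i$. Then
\[
\int_0^t\E\ip{\Phi(s)x^k(s)}{y^k(s)}\,ds\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Divide $[0,t]$ into intervals $[s_p,s_p+h]$ of equal length. Let $u^k$ be the input of $y^k$. On such an interval, \eqref{mild} gives
\[
\ms{y^k(s)-T(s-s_p)y^k(s_p)}^2\le C\Big(h+\E\int_{s_p}^{s_p+h}|u^k|^2ds'\Big).
\]
The inputs $u^k$ are bounded, by Proposition \ref{wp}. So the integral of the left side over $[0,t]$ is at most $Ch$. The same holds for $x^k$. Up to an error $C\sqrt h$, uniform in $k$, the integral in the statement is thus
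\begin{equation}\label{frozen}
\sum_p\E\ip{K_px^k(s_p)}{y^k(s_p)},\qquad\text{where}\quad \ip{K_pf}{g}=\int_0^h\ip{\Phi(s_p+s)T(s)f}{T(s)g}\,ds .
\end{equation}
In the last integral, $f_i$ and $g_j$ are evaluated at the points with travel times $\theta_i(\zeta)-s$ and $\theta_j(\zeta)-s$. The map $(s,\zeta)\mapsto(\theta_i(\zeta)-s,\theta_j(\zeta)-s)$ is injective, because $\theta_i-\theta_j$ is strictly monotone. The modulus $|1/\lambda_i-1/\lambda_j|$ of its Jacobian is bounded away from zero. Changing variables shows that $K_p$ is an integral operator with bounded kernel, hence compact. By Lemma \ref{weak}, the sum in \eqref{frozen} tends to zero. It remains to let $h\to0$.
\end{proof}

\begin{thrm}\label{hf}
Put $R^k(s,\zeta)=\E\big[x^k(s,\zeta)\,y^k(s,\zeta)^*\big]$. Then
\[
\D R^k(t)-e^{t\K}\D R^k(0)\longrightarrow0\qquad\text{weakly in }L^1(I;\mathbb B).
\]
\end{thrm}

\begin{proof}
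By \eqref{mild} and the stochastic Fubini theorem, $x_i^k$ is an It\^o process along almost every characteristic of speed $\lambda_i$. Its drift is $(Mx^k)_i$ and its diffusion coefficients are $(N_rx^k)_i$. It starts from the initial value, or from the value of the input at the time when the characteristic enters $I$. The same is true of $y_i^k$. Apply It\^o's product rule to $x_i^k(y_i^k)^*$ and take expectations. The product vanishes at the inflow end, because $x^k$ has zero input. We obtain, for $s\le t$,
\[
\D R^k(s)=T(s)\D R^k(0)+\int_0^sT(s-s')\,\Cc R^k(s')\,ds' .
\]
Write $\Cc R^k=\Cc\D R^k+\Cc(R^k-\D R^k)$. Variation of constants gives
\[
\D R^k(t)-e^{t\K}\D R^k(0)=\int_0^te^{(t-s)\K}\,\Cc\big(R^k-\D R^k\big)(s)\,ds .
\]
Lemma \ref{cross} says that $R^k-\D R^k\to0$ weakly in $L^1((0,t)\times I)$. The right side is the image of this sequence under a bounded linear map into $L^1(I;\mathbb B)$.
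\end{proof}

\begin{corollary}\label{ess}
\begin{enumerate}
\item The semigroup $e^{t\K}$ preserves nonnegativity.
\item Let $\gamma>0$ satisfy $\gamma^2>\|e^{t\K}\|$, and let $Q$ be the orthogonal projection of $\X$ onto the polynomials of degree at most $m$. If $m$ is large enough, every trajectory with zero input and $Qx(0)=0$ satisfies $\ms{x(t)}\le\gamma\|x(0)\|$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $y^k=x^k$. If $x^k(0)=e^{\mathrm ik\zeta}f$, Theorem \ref{hf} shows that $e^{t\K}\D(ff^*)$ is a weak limit of nonnegative functions. With \eqref{decomp}, this proves the first assertion. If the second failed, there would be a weakly null sequence of unit vectors $x^k(0)$ with $\ms{x^k(t)}>\gamma$. But Theorem \ref{hf} gives $\ms{x^k(t)}^2=\int_I\Tr\D R^k(t)\le\|e^{t\K}\|+o(1)$.
\end{proof}

We now compute $\kappa$. For real $s$, let $W_s(\zeta)$ be the fundamental solution of $\Lambda R'=(\Cc-s)R$ on the real space of self-adjoint elements of $\mathbb B$, with $W_s(a)$ the identity. Let $\pi_-$ be the projection onto the blocks with negative speed, and put
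\[
\chi(s)=\det\big(\pi_-W_s(b)|_{\operatorname{ran}\pi_-}\big).
\]
If there is no negative speed, $\chi=1$.

\begin{proposition}\label{det}
The rate $\kappa$ is the largest real zero of $\chi$, and $\kappa=-\infty$ if there is none.
\end{proposition}

\begin{proof}
The zeros of $\chi$ are the real eigenvalues of $\K$, so none exceeds $\kappa$. Suppose that $\kappa$ is finite and $\chi(\kappa)\ne0$. Variation of constants shows that $\kappa$ lies in the resolvent set of $\K$. We use the classical argument for positive semigroups on $L^1$ \cite{Derndinger}. The norm is additive on nonnegative elements. Hence, for $R\ge0$ and $s>\kappa$,
\[
\int_0^\infty e^{-st}\|e^{t\K}R\|\,dt=\|(s-\K)^{-1}R\| .
\]
Letting $s\downarrow\kappa$, we find that the integral is finite for $s=\kappa$, first for $R\ge0$ and then for all $R$. By (A2), the growth bound is smaller than $\kappa$, a contradiction.
\end{proof}

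\section{Stabilizability}\label{sec3}

\subsection{A bound for every boundary controller}

\begin{thrm}\label{lower}
Let Assumption \ref{diag} hold and let $\omega<\kappa$. The initial values of the trajectories with $\E\|x(t)\|^2=O(e^{\omega t})$ form a meagre subset of $\X$. In particular, $\omega^*\ge\kappa$.
\end{thrm}

\begin{proof}
For any real $\omega$, the trajectories with $\sup_te^{-\omega t/2}\ms{y(t)}<\infty$ form a Banach space. Suppose that their initial values form a set that is not meagre. By (A3), every $f\in\X$ is then the initial value of a trajectory $y$ with
\begin{equation}\label{uniform}
\ms{y(t)}^2\le Ce^{\omega t}\|f\|^2,\qquad t\ge0,
\end{equation}
where $C$ does not depend on $f$. We show that $\kappa\le\omega$.

Fix $f$ and $t$. Let $x^k$ and $y^k$ both start from $e^{\mathrm ik\zeta}f$, where $x^k$ has zero input and $y^k$ satisfies \eqref{uniform}. Put $m=\|e^{t\K}\D(ff^*)\|$. By positivity, $m=\int_I\Tr e^{t\K}\D(ff^*)$. Theorem \ref{hf}, applied to the pairs $(x^k,x^k)$ and $(x^k,y^k)$, gives
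\[
\ms{x^k(t)}^2\to m,\qquad \E\ip{x^k(t)}{y^k(t)}\to m .
\]
By the Cauchy--Schwarz inequality, $m^2\le m\,Ce^{\omega t}\|f\|^2$. Now \eqref{decomp} yields $\|e^{t\K}\|\le4Ce^{\omega t}$.
\end{proof}

\subsection{Analytic coefficients}

The obstruction in Theorem \ref{lower} comes from high frequencies. Low frequencies may grow much faster than $e^{\kappa t}$, and the noise regenerates them unpredictably. The main result says that, under the following conditions, they do not affect the optimal rate.

\begin{assumption}\label{an}
\begin{enumerate}
\item The speeds are proportional: each ratio $\lambda_i/\lambda_1$ is constant.
\item The functions $\Lambda$, $M$ and $N_r$ extend holomorphically to a common complex neighbourhood $\mathcal O$ of $[a,b]$, and $\sum_r\sup_{\mathcal O}\|N_r\|^2<\infty$.
\end{enumerate}
\end{assumption}

Condition 1 holds whenever $\Hh$ is constant. It also holds for all nonuniform strings and transmission lines with $n=2$, whose speeds are opposite. Condition 2 holds if $S,\Hh,P_0,G_r$ have extensions of the same kind.

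\begin{thrm}[Optimal rate of SPHSs]\label{main}
Under Assumptions \ref{diag} and \ref{an}, one has $\omega^*=\kappa$. In particular, the SPHS is stabilizable through its incoming waves if and only if $\chi$ has no zero in $[0,\infty)$.
\end{thrm}

\begin{proof}
The change of variable $\zeta\mapsto\int_a^\zeta d\zeta'/|\lambda_1(\zeta')|$ preserves $\omega^*$, $\kappa$ and Assumption \ref{an}. We may thus assume that $\Lambda$ is constant. Multiplying $x$ by $e^{-\omega t/2}$ replaces $M$ by $M-\omega/2$ and lowers both rates by $\omega$. In view of Theorem \ref{lower}, it is enough to prove the following: \emph{if $\kappa<0$, then every $x_0\in\X$ is the initial value of a trajectory that is bounded in mean square.}

We allow trajectories to jump at equally spaced times, and show that the jumps can be prescribed arbitrarily. Steps 1 and 2 set this up. Step 3 shows that they can be prescribed approximately, and Step 4 removes the error.

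\medskip\noindent\textit{Step 1. A larger interval.}
Let $J=(a-\delta,b+\delta)$, with $\delta>0$ so small that $\bar J\subset\mathcal O$. Let $\K_J$ be the kinetic operator on $J$. The increasing affine map from $I$ onto $J$ transforms $\K_J$ into $\frac{|I|}{|J|}(\K+B_\delta)$, where $B_\delta$ is a multiplication operator whose norm tends to zero with $\delta$. By (A4) we can fix $\delta$ such that $\K_J$ has a negative growth bound. Fix $\tau>0$ with $\|e^{\tau\K_J}\|<1/16$, and put $t_j=j\tau$.

Write $\X_t(J)$ for the space $\X_t$ built on $J$. For small complex $\eta$, consider \eqref{sys} on $J$, with zero input and with the coefficients $M(\cdot+\eta)$ and $N_r(\cdot+\eta)$. Let
\[
U_j(\eta):\X_{t_j}(J)\to\X_{t_{j+1}}(J)
\]
be its solution operator. The operator $\Gamma$ depends holomorphically on $\eta$, and the series \eqref{series} converges uniformly. So $U_j(\eta)$ is holomorphic in operator norm on a disc around $0$, with a bound independent of $j$. Corollary \ref{ess} on $J$ and the Markov property give an orthogonal projection $Q$ of $L^2(J;\mathbb C^n)$ onto a finite-dimensional space of polynomials such that
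\begin{equation}\label{quarter}
\|U_j(0)(1-Q)\|\le\tfrac14,\qquad j\ge0 .
\end{equation}
By Cauchy's estimates there is $\eta_0\in(0,\delta)$ such that
\begin{equation}\label{half}
\|U_j(\eta)(1-Q)\|\le\tfrac12,\qquad |\eta|<\eta_0,\quad j\ge0 .
\end{equation}
Let $\varphi_1,\dots,\varphi_d$ be an orthonormal basis of the range of $Q$.

\medskip\noindent\textit{Step 2. The jump operator.}
Let $\mathbf T$ be the Banach space of sequences $\mathbf x=(x^j)_{j\ge0}$, where $x^j$ is a trajectory on $I$ over the time interval $[t_j,t_{j+1}]$, with the norm $\sum_j\sup_t\ms{x^j(t)}$. Let $\mathbf X$ be the $\ell^1$-sum of the spaces $\X_{t_j}$. Define the bounded operator $\mathcal J:\mathbf T\to\mathbf X$ by
\[
(\mathcal J\mathbf x)_0=x^0(0),\qquad(\mathcal J\mathbf x)_j=x^j(t_j)-x^{j-1}(t_j)\quad(j\ge1).
\]
If $\mathcal J\mathbf x=(x_0,0,0,\dots)$, the pieces $x^j$ join to form a bounded trajectory starting from $x_0$. It therefore suffices to prove that $\mathcal J$ is onto.

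\medskip\noindent\textit{Step 3. The range of $\mathcal J$ is dense.}
A continuous functional that annihilates the range is given by a bounded sequence $z_j\in\X_{t_j}$ such that
\begin{equation}\label{dual}
\E\ip{x(t_j)}{z_j}=\E\ip{x(t_{j+1})}{z_{j+1}}
\end{equation}
for every $j$ and every trajectory $x$ on $I$ over $[t_j,t_{j+1}]$. We must show that all the $z_j$ vanish.

Extend $z_j$ by zero outside $I$. For real $\eta$ with $|\eta|<\eta_0$, put $z_j^\eta=z_j(\cdot+\eta)$. This function is supported in $J$. Let $y$ be the solution on $J$ that defines $U_j(\eta)\xi$, where $\xi\in\X_{t_j}(J)$. Since $\Lambda$ is constant, $x(t,\zeta)=y(t,\zeta-\eta)$, $\zeta\in I$, is a trajectory of the original system. Hence \eqref{dual} gives
\[
\E\ip{\xi}{z_j^\eta}=\E\ip{U_j(\eta)\xi}{z_{j+1}^\eta},\qquad\text{that is,}\qquad z_j^\eta=U_j(\eta)^*z_{j+1}^\eta .
\]
Put $A_j(\eta)=\big(U_j(\bar\eta)(1-Q)\big)^*$. This operator is holomorphic for $|\eta|<\eta_0$, and its norm is at most $\frac12$ by \eqref{half}. Applying $1-Q$ to the last identity gives $z_j^\eta=Qz_j^\eta+A_j(\eta)z_{j+1}^\eta$. The sequence $(z_j^\eta)_j$ is bounded, so iteration yields
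\begin{equation}\label{rep}
z_j^\eta=Qz_j^\eta+\sum_{m\ge1}A_j(\eta)\cdots A_{j+m-1}(\eta)\,Qz_{j+m}^\eta .
\end{equation}
On the other hand,
\[
Qz_j^\eta=\sum_{p=1}^d\Big(\int_I\varphi_p(\zeta-\eta)^*z_j(\zeta)\,d\zeta\Big)\varphi_p .
\]
Because the $\varphi_p$ are polynomials, this is a polynomial in the real variable $\eta$. Its degree and the norms of its coefficients are bounded independently of $j$. Thus the right side of \eqref{rep} extends to a uniformly convergent series of holomorphic functions on the disc $|\eta|<\eta_0$. We conclude that $\eta\mapsto z_j^\eta$ is real analytic from $(-\eta_0,\eta_0)$ into $\X_{t_j}(J)$.

Suppose that $z_j\ne0$, and let $\alpha\in[a,b)$ be the smallest point of the essential support of $\E|z_j(\cdot)|^2$. The analytic function $\eta\mapsto\mathbf 1_{\{\zeta<\alpha\}}z_j^\eta$ vanishes for $\eta\le0$. It then vanishes for $0<\eta<\eta_0$ as well. This means that $z_j=0$ on $(\alpha,\alpha+\eta)$, which contradicts the choice of $\alpha$. By the Hahn--Banach theorem, the range of $\mathcal J$ is dense.

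\medskip\noindent\textit{Step 4. The operator $\mathcal J$ is onto.}
For $\xi\in\X_{t_j}$, let $[\xi]_j\in\mathbf X$ be the sequence whose $j$-th entry is $\xi$ and whose other entries are zero. By Step 3 we can fix $\mathbf x_1,\dots,\mathbf x_d\in\mathbf T$ with
\[
\big\|\mathcal J\mathbf x_p-[\varphi_p|_I]_0\big\|\le\frac1{4d} .
\]
Given $\xi\in\X_{t_j}$, extend it by zero to $J$ and write $\xi=(1-Q)\xi+\sum_p\xi_p\varphi_p$, with $\xi_p=\ip{\xi}{\varphi_p}$.

First solve \eqref{sys} on $J$ over $[t_j,t_{j+1}]$, with zero input and initial value $(1-Q)\xi$, and restrict the solution to $I$. This gives an element of $\mathbf T$ with a single nonzero piece. Its jump at $t_j$ is $((1-Q)\xi)|_I$. By \eqref{quarter}, its only other jump has norm at most $\frac14\ms{\xi}$.

Next, $\mathbf x_p$ is a functional of $w$. Evaluate it at $w(t_j+\cdot)-w(t_j)$ and delay it by $t_j$, the first $j$ pieces being zero. The result belongs to $\mathbf T$ and is independent of $\mathcal F_{t_j}$. Multiplying it by the $\mathcal F_{t_j}$-measurable scalar $\xi_p$ again gives an element of $\mathbf T$. By independence, this multiplies all mean-square norms by $(\E|\xi_p|^2)^{1/2}\le\ms{\xi}$.

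The sum $\mathbf x$ of these $d+1$ elements satisfies
\[
\|\mathbf x\|\le C\ms{\xi},\qquad\|\mathcal J\mathbf x-[\xi]_j\|\le\tfrac12\ms{\xi},
\]
with $C$ independent of $j$ and $\xi$. Summing over $j$, we find for each $\mathbf r\in\mathbf X$ some $\mathbf x\in\mathbf T$ with $\|\mathbf x\|\le C\|\mathbf r\|$ and $\|\mathbf r-\mathcal J\mathbf x\|\le\frac12\|\mathbf r\|$. Apply this to the remainder $\mathbf r-\mathcal J\mathbf x$, and repeat. The successive corrections converge geometrically in $\mathbf T$, and their sum is mapped to $\mathbf r$.
\end{proof}

\subsection{Feedback and generic coefficients}

The inputs found above are functionals of the noise. It is in fact enough to measure the state at discrete times.

\begin{thrm}\label{feedback}
Let Assumption \ref{diag} hold and let $\omega>\omega^*$. There exist $h>0$ and a bounded linear map $F:\X\to\mathbb C^n$ such that the feedback
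\[
u(t)=Fx(jh),\qquad jh\le t<(j+1)h,
\]
gives $\E\|x(t)\|^2\le Ce^{\omega t}\|x_0\|^2$ for all $x_0\in\X$. The same feedback achieves such an estimate after any perturbation of $(M,(N_r))$ that is sufficiently small in the norm $\|M\|_\infty+(\sum_r\|N_r\|_\infty^2)^{1/2}$.
\end{thrm}

The proof combines Corollary \ref{ess} with dynamic programming, and is given in Appendix \ref{appB}. The robustness statement allows us to replace analyticity by genericity.

\begin{thrm}\label{generic}
Fix $P_1$ and $\Hh$ satisfying Assumption \ref{diag}, with proportional speeds. Consider the Banach space of coefficients $(P_0,(G_r))$ that are continuous on $[a,b]$, with the norm $\|P_0\|_\infty+(\sum_r\|G_r\|_\infty^2)^{1/2}$. Then $\omega^*=\kappa$ on a dense $G_\delta$ subset of this space.
\end{thrm}

\begin{proof}
Make $\Lambda$ constant as in the proof of Theorem \ref{main}. The passage from $(P_0,(G_r))$ to $\mathbf c=(M,(N_r))$ is an affine homeomorphism between spaces of continuous coefficients. Both rates are upper semicontinuous in $\mathbf c$, by Theorem \ref{feedback} and by (A4). By (A5), $\omega^*$ is continuous at each point $\mathbf c$ of a dense $G_\delta$ set. Approximate such a point by polynomial coefficients $\mathbf c_k$ with finitely many nonzero $N_r$. Theorem \ref{main} gives
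\[
\omega^*(\mathbf c)=\lim_k\omega^*(\mathbf c_k)=\lim_k\kappa(\mathbf c_k)\le\kappa(\mathbf c).
\]
Theorem \ref{lower} gives the opposite inequality.
\end{proof}

\subsection{Two counterexamples}

Without noise, Assumption \ref{an} plays no role in stabilization. With noise, neither of its conditions can be omitted.

\begin{proposition}\label{counter}
In each of the following classes there is an SPHS that satisfies Assumption \ref{diag}, has $\kappa=-\infty$, and is not stabilizable:
\begin{enumerate}
\item $\Lambda$ and $M$ are constant, and there is a single noise coefficient, of class $C^\infty$;
\item $M$ and the $N_r$ are constant, and the speeds are affine functions of $\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $I=(-3,3)$, and let $\varphi\in C_c^\infty(-\frac12,\frac12)$ be real with integral $1$. Consider
\[
dx_1=-\partial_\zeta x_1\,dt+\varphi x_2\,dw_1,\qquad dx_2=(\partial_\zeta x_2+2x_1)\,dt .
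\]
In \eqref{kin}, $R_2$ is freely transported and feeds $R_1$. Both vanish after a fixed time, so $\kappa=-\infty$.

Let $x$ be any trajectory, $t\ge2$ and $|\zeta|<\frac12$. Over the time interval $[t-2,t]$, the backward cone from $(t,\zeta)$ stays in $I$. Integration along the characteristics and the stochastic Fubini theorem give
\[
x_2(t,\zeta)=\E[x_2(t,\zeta)\,|\,\mathcal F_{t-2}]+\int_{t-2}^t\Big(\int_{\zeta-(t-s)}^{\zeta+(t-s)}\varphi(\zeta')x_2(s,\zeta')\,d\zeta'\Big)dw_1(s).
\]
For $s\le t-1$, the inner integral equals $\xi(s)=\int_I\varphi x_2(s)$. Multiply by $\varphi(\zeta)$ and integrate in $\zeta$. By It\^o's isometry, $m(t)=\E|\xi(t)|^2$ satisfies $m(t)\ge\int_{t-2}^{t-1}m(s)\,ds$. Hence
\[
\int_2^\infty m(t)\,dt\ge\int_0^\infty\min(s,1)\,m(s)\,ds .
\]
If $m$ is integrable, it must vanish on $[0,2]$. So no trajectory with $\xi(0)\ne0$ decays exponentially.

\smallskip
2. Let $I=(-\frac12,\frac12)$ and $\Lambda=\diag(\zeta+1,\ \zeta+1+\delta,\ \zeta-1)$, where $\delta\in(0,1)$ is small. Consider
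\begin{align*}
dx_1&=-\lambda_1\partial_\zeta x_1\,dt+x_3\,dw_1,\\
dx_2&=(-\lambda_2\partial_\zeta x_2+\delta^{-3}x_1)\,dt,\\
dx_3&=-\lambda_3\partial_\zeta x_3\,dt+x_2\,dw_2 .
\end{align*}
In \eqref{kin}, $R_2$ is freely transported and feeds $R_3$, which feeds $R_1$. So $\kappa=-\infty$.

Let $x$ be any trajectory with $x(0)\equiv(0,0,1)$. For $k\ge1$, put $\Delta_k=(k-1)\delta+[0,\delta^2]$, and let $r(k)$ be $1$ for odd $k$ and $2$ for even $k$. Let $\beta_k$ be the increment of $w_{r(k)}$ over $\Delta_k$. Put $m^0=\E x$ and $m^k=\E[\beta_1\cdots\beta_k\,x]$. By \eqref{mild} and It\^o's isometry, for $t\ge(k-1)\delta$,
\[
\partial_tm^k+\Lambda\partial_\zeta m^k=Mm^k+\mathbf 1_{\Delta_k}(t)N_{r(k)}m^{k-1},\qquad m^k((k-1)\delta)=0,
\]
with some input. Integrate these equations backwards from $m_3^{2p}(2p\delta,\zeta)$. This expresses that value as an integral over broken characteristics $\gamma'=\gamma+v(t)$. During the $j$-th period of length $2\delta$, the function $v$ switches from $-1$ to $1$ at a time $s\in\Delta_{2j-1}$, then to $1+\delta$, and back to $-1$ at a time $s'\in\Delta_{2j}$. The integral of $v$ over each period is $O(\delta^2)$. Summing over the periods, we get
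\[
|\gamma(t)|=\Big|e^{t-2p\delta}\zeta-\int_t^{2p\delta}e^{t-t'}v(t')\,dt'\Big|\le|\zeta|+C\delta,
\]
with an absolute constant $C$. Fix $\delta$ with $C\delta<\frac14$, and let $|\zeta|<\frac14$. Then none of these curves meets the boundary, and the input does not contribute. Each period contributes the factor
\[
\delta^{-3}\int_{\Delta_{2j-1}}\int_{\Delta_{2j}}(s'-s)\,ds'\,ds=\delta^2 .
\]
Thus $m_3^{2p}(2p\delta,\zeta)=\delta^{2p}$. Since $\E(\beta_1\cdots\beta_{2p})^2=\delta^{4p}$, the Cauchy--Schwarz inequality gives $\E|x_3(2p\delta,\zeta)|^2\ge1$ for almost every such $\zeta$. Hence $\E\|x(2p\delta)\|^2\ge\frac12$ for all $p$.
\end{proof}

\section{Illustration on a vibrating string with fluctuating friction}\label{sec4}

We take the string of \cite{LW} and replace its additive noise by a random force proportional to the velocity:
\begin{equation}\label{string}
\rho\,dz_t=\partial_\zeta(Yz_\zeta)\,dt+z_t\sum_rg_r\,dw_r .
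\end{equation}
The mass density $\rho$ and Young's modulus $Y$ are positive and $C^1$ on $[a,b]$. The $g_r$ are real, with $\sum_r\|g_r\|_\infty^2<\infty$. This is \eqref{sphs} with
\[
\varepsilon=\begin{bmatrix}\rho z_t\\ z_\zeta\end{bmatrix},\quad
P_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\Hh=\diag(1/\rho,Y),\quad P_0=0,\quad G_r=\diag(g_r,0).
\]
Put $c=\sqrt{Y/\rho}$, $Z=\sqrt{Y\rho}$ and $x_\pm=Z^{1/2}z_t\mp Z^{-1/2}Yz_\zeta$. Then
\[
\Lambda=\diag(c,-c),\qquad
M=\frac{cZ'}{2Z}\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
N_r=\frac{g_r}{2\rho}\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\]
An input $u=(u_+,u_-)$ corresponds to the end forces $Yz_\zeta=Zz_t-Z^{1/2}u_+$ at $a$ and $Yz_\zeta=-Zz_t+Z^{1/2}u_-$ at $b$. Zero input means that both ends carry perfectly absorbing dampers.

\begin{thrm}\label{threshold}
Let
\[
\Theta=\frac14\int_a^b\frac{\sum_rg_r(\zeta)^2}{\rho(\zeta)^{3/2}\,Y(\zeta)^{1/2}}\,d\zeta .
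\]
If $\Theta\ge1$, no boundary controller stabilizes \eqref{string}. If $\Theta<1$ and $\rho,Y,g_r$ are analytic in the sense of Assumption \ref{an}, then \eqref{string} is stabilized by absorbing dampers together with a sampled state feedback acting at both ends.
\end{thrm}

\begin{proof}
By Theorems \ref{lower}, \ref{main} and \ref{feedback}, it is enough to show that $\kappa<0$ if and only if $\Theta<1$. With $\nu=\sum_rg_r^2/(4\rho^2)$, we have $\Theta=\int_I\nu/c$, and \eqref{kin} reads
\[
\partial_tR_\pm\pm c\,\partial_\zeta R_\pm=\nu(R_++R_-).
\]
Suppose that $\kappa\ge0$. By Proposition \ref{det}, $\kappa$ has an eigenfunction $R$. Integration from the inflow ends gives
\[
|R_+(\zeta)|\le\int_a^\zeta\frac\nu c\,|R_++R_-|,\qquad |R_-(\zeta)|\le\int_\zeta^b\frac\nu c\,|R_++R_-| .
\]
Adding these inequalities and taking the maximum over $\zeta$, we get $\Theta\ge1$.

Conversely, let $\Theta\ge1$. Put $\phi_+(\zeta)=\int_\zeta^b\nu/c$, $\phi_-(\zeta)=\int_a^\zeta\nu/c$ and $\ell(R)=\int_I(\phi_+R_++\phi_-R_-)/c$. For $R$ in the domain of $\K$, integration by parts gives
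\[
\ell(\K R)=(\Theta-1)\int_I\frac\nu c\,(R_++R_-).
\]
Choose $R\ge0$ in the domain with $\ell(R)>0$. Then $\ell(e^{t\K}R)$ is nondecreasing, so $\kappa\ge0$.
\end{proof}

The threshold depends on the pointwise variance of the noise, and not on its spatial correlation. For a uniform string of length $L$ with a single constant coefficient $g_1=\rho\sigma$, stabilizability is equivalent to $\sigma^2L<4c$. Absorbing all the outgoing energy does not reach this threshold.

\begin{proposition}
If $3c\le\sigma^2L<4c$, the uniform string is stabilizable, but it is not mean-square exponentially stable with absorbing dampers alone.
\end{proposition}

\begin{proof}
Rescale space so that $c=1$, and take $u=0$ and $x_\pm(0)=1$. Let $v=(x_++x_-)/2$, extended by zero outside $I$, and let $v=\sum_mv_m$ be the expansion \eqref{series}. Since $M=0$, its terms are mutually orthogonal iterated It\^o integrals. For $\zeta\in I$,
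\[
v_{m+1}(t,\zeta)=\frac\sigma2\int_0^t\big[v_m(s,\zeta-t+s)+v_m(s,\zeta+t-s)\big]dw_1(s).
\]
The nonnegative kernels $\Sigma_m(\zeta,\zeta')=\int_0^\infty\E[v_m(t,\zeta)v_m(t,\zeta')]\,dt$ therefore satisfy $\Sigma_{m+1}=\mathcal G\Sigma_m$ on $I^2$, where
\[
\mathcal G\Sigma(\zeta,\zeta')=\frac{\sigma^2}4\int_{\mathbb R}\big[\Sigma(\zeta+s,\zeta'+s)+\Sigma(\zeta+s,\zeta'-s)\big]ds .
\]
The operator $\mathcal G$ is bounded, self-adjoint and positivity preserving on $L^2(I^2)$. Also $\ip{\mathcal G1}{1}=\frac{\sigma^2L}3\|1\|^2\ge\|1\|^2$. By Jensen's inequality, $\ip{\mathcal G^m1}{1}\ge\|1\|^2$ for even $m$. Finally, $v_0\ge\frac12$ on $I$ for $t<L/2$, so $\Sigma_0\ge L/8$. Hence
\[
\int_0^\infty\E\Big|\int_Iv(t,\zeta)\,d\zeta\Big|^2dt=\sum_m\ip{\Sigma_m}{1}=\infty .\qedhere
\]
\end{proof}

\begin{rem}
Noise that conserves the energy also limits the rate. On $(0,L)$, take $\Lambda=\diag(1,-1)$ and the Stratonovich term $\sigma(x_2,-x_1)^{\top}\circ dw_1$, so that $M=-\sigma^2/2$. Then $\Cc R=\sigma^2\diag(R_2-R_1,R_1-R_2)$. One finds $\chi>0$ on $[0,\infty)$ and
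\[
\chi\big(\sigma^2(\cos\vartheta-1)\big)=\frac{\sin(\vartheta+\sigma^2L\sin\vartheta)}{\sin\vartheta},\qquad0<\vartheta<\pi .
\]
By Theorem \ref{main}, $\omega^*\sim-\pi^2/(2\sigma^2L^2)$ as $\sigma^2L\to\infty$. The best boundary controller then extracts the energy only at a diffusive rate.
\end{rem}

\section{Conclusion and perspectives}

For SPHSs with a smoothly diagonalizable principal part and noncrossing speeds, a deterministic kinetic equation bounds the performance of every boundary controller. With proportional speeds and control of all incoming waves, this bound is the optimal rate, both for analytic and for generic continuous coefficients. In these cases stabilizability is decided by one scalar function, and sampled state feedback comes arbitrarily close to the optimum.

Several questions are left open. With fewer inputs, Theorem \ref{lower} still applies, but the optimal rate is not determined here. Nor is it determined for general coefficients outside Assumption \ref{an}, where Proposition \ref{counter} shows that other obstructions occur. The proof of Theorem \ref{main} uses the Hahn--Banach theorem and gives no estimate of the gain as $\omega\downarrow\kappa$. Finally, the translation argument is not tied to one space dimension. This suggests that the threshold for a membrane involves the integrals of the noise variance along chords.

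\appendix
\section{Standard results used in the paper}\label{appA}

\begin{enumerate}
\item[(A1)] Let $A$ generate a $C_0$-semigroup $T(t)$ on $\X$. Let $f$ and $g_r$ be adapted, with $\int_0^\tau(\ms{f}^2+\sum_r\ms{g_r}^2)\,ds<\infty$. Then
\[
T(t)x_0+\int_0^tT(t-s)f(s)\,ds+\sum_r\int_0^tT(t-s)g_r(s)\,dw_r(s)
\]
is mean-square continuous, and it solves $dx=(Ax+f)\,dt+\sum_rg_r\,dw_r$ when tested against the domain of $A^*$ \cite[Chapters 5 and 6]{DPZ}.
\item[(A2)] (Datko--Pazy.) If a $C_0$-semigroup on a Banach space satisfies $\int_0^\infty\|T(t)x\|\,dt<\infty$ for all $x$, then its growth bound is negative \cite[Theorem V.1.8]{EN}.
\item[(A3)] A bounded operator between Banach spaces whose range is not meagre is onto and open \cite[Theorem 2.11]{Rudin}.
\item[(A4)] If $\|e^{tA}\|\le Ce^{\omega t}$ and $B$ is bounded, then $\|e^{t(A+B)}\|\le Ce^{(\omega+C\|B\|)t}$ \cite[Theorem III.1.3]{EN}.
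\item[(A5)] (Baire.) The continuity points of an upper semicontinuous function from a complete metric space into $[-\infty,\infty)$ form a dense $G_\delta$ set.
\end{enumerate}

\section{Proof of Theorem \ref{feedback}}\label{appB}

\noindent\textit{Step 1. Piecewise constant inputs.}
Choose $\omega'\in(\omega^*,\omega)$. By (A3), the estimate \eqref{uniform} holds with $\omega'$, and $\kappa<\omega'$ by Theorem \ref{lower}. Take $\tau$ so large that, with $\gamma=\frac16e^{\omega\tau/2}$, both $Ce^{\omega'\tau}$ and $\|e^{\tau\K}\|$ are smaller than $\gamma^2$.

Let $Uf$ be the state reached from $f$ at time $\tau$ with zero input. Let $\mathcal P$ be the orthogonal projection of $\X_\tau$ onto the closure of the set of states reachable from $0$ at time $\tau$. Then \eqref{uniform} gives $\|(1-\mathcal P)U\|\le\gamma$. Corollary \ref{ess} gives a finite-rank orthogonal projection $Q$ with $\|U(1-Q)\|\le\gamma$. Let $\varphi_1,\dots,\varphi_d$ be an orthonormal basis of its range.

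Adapted step processes on the dyadic partitions of $[0,\tau]$ are dense in the space of inputs. Hence there are $h=2^{-q}\tau$ and inputs $u^1,\dots,u^d$ with the following properties. Each $u^p$ is constant and $\mathcal F_{jh}$-measurable on every interval $[jh,(j+1)h)$, and it steers $0$ to within $\gamma/d$ of $-\mathcal PU\varphi_p$. The input $\sum_p\ip{f}{\varphi_p}u^p$ then steers $f$ to within $\gamma\|f\|$ of
\[
U(1-Q)f+(1-\mathcal P)UQf .
\]
So $\ms{x(\tau)}\le3\gamma\|f\|=\frac12e^{\omega\tau/2}\|f\|$. Repeat this construction on each period of length $\tau$, with the shifted Wiener process. By the Markov property and Proposition \ref{wp}, we obtain an adapted step input with
\begin{equation}\label{cost}
\sum_{j\ge0}e^{-\omega jh}\E\big[\|x(jh)\|^2+|u(jh)|^2\big]\le C_1\|f\|^2,
\end{equation}
where $C_1>1$ does not depend on $f$.

\medskip\noindent\textit{Step 2. Dynamic programming.}
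Let $\Xi(f,v)\in\X_h$ be the state reached from $f$ at time $h$ with the constant input $v\in\mathbb C^n$. Define $V_0=0$ and
\begin{equation}\label{bellman}
V_{k+1}(f)=\min_{v\in\mathbb C^n}\Big[\|f\|^2+|v|^2+e^{-\omega h}\E V_k(\Xi(f,v))\Big].
\end{equation}
The $V_k$ are bounded nonnegative quadratic forms, and they increase with $k$. By the Markov property and induction, $V_k(f)$ is at most the sum of the first $k$ terms in \eqref{cost}. They therefore converge to a quadratic form $V$ with $\|f\|^2\le V(f)\le C_1\|f\|^2$.

For fixed $f$, the bracket in \eqref{bellman} is a quadratic polynomial in $(v,\bar v)$. Its coefficients converge as $k\to\infty$, and its leading part is at least $|v|^2$. So the minima converge, and $V$ is a fixed point of \eqref{bellman}. The corresponding minimizer $v=Ff$ is linear in $f$ and satisfies $|Ff|^2\le C_1\|f\|^2$. Thus
\begin{equation}\label{lyap}
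e^{-\omega h}\E V(\Xi(f,Ff))\le V(f)-\|f\|^2 .
\end{equation}
Along the closed loop, $e^{-\omega jh}\E V(x(jh))$ is therefore nonincreasing. This gives the required estimate at the sampling times, and Proposition \ref{wp} extends it to all times.

By \eqref{series}, the operator $\Xi$ depends continuously in norm on $(M,(N_r))$. After a sufficiently small perturbation, the left side of \eqref{lyap} is still at most $V(f)$, and the same conclusion follows. \qed

\end{document}
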